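# One-Way Links Set the Approximation Threshold for Single-Link-Robust Sensor Placement in Planar Networks

Claude

*Autonomous unpublished manuscript*

### Abstract

We study the placement of the fewest dedicated sensors that keep an $n$-state network structurally observable after a link failure. Liu, Pequito, Kar, Sinopoli and Aguiar approximate this problem within $\ln n+O(1)$. We determine how far that guarantee can be improved on planar networks when one directed link may fail. The answer depends on the number $q$ of one-way links. For fixed $0<\gamma\le1$ and $\varepsilon>0$, ratio $(1-\varepsilon)\gamma\ln n$ is NP-hard on strongly connected planar networks of maximum degree five with $q\le n^\gamma$. Conversely, a randomized polynomial-time algorithm achieves ratio $(1+\varepsilon)\ln(q+1)+O(1)$ on planar networks, and more generally on networks excluding a fixed minor. If such a network has no one-way links, a randomized constant-factor approximation exists for any fixed number of directed or undirected link failures.

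# 1 INTRODUCTION

Power and transportation networks must remain observable when a connection is lost. These networks are often close to planar, and most of their connections act in both directions. This paper asks whether those two features make robust sensor placement easier.

We consider the system

$$\dot x(t)=Ax(t),\qquad y(t)=(x_v(t))_{v\in S},\tag{1}$$

where only the zero pattern of $A\in\mathbb R^{n\times n}$ is known and $S$ is the set of measured states. Liu et al. [1] seek a smallest $S$ that keeps (1) structurally observable after any one link failure. They start from a minimum placement for the intact network and complete it by greedy set covering. Their guarantee [1, Theorem 8] is the harmonic number of the count of sensitive links, relative to the best completion. At most $2n$ links are sensitive, since a matching and a spanning forest certify observability. The resulting ratio against the true optimum is $\ln n+O(1)$.

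The formulation in [1] extends an earlier one for symmetric irreducible patterns [2], and its scale-free experiments turn a tenth of the bidirectional connections into one-way links. We show that, in planar networks, the number of such links determines the best possible guarantee.

*Related Work*

Without failures, minimum placement is solvable in polynomial time [3]. Backup placement for actuator failures is studied in [4], and Wang and Dong [5] give a $3/2$-approximation for one actuator failure. These results leave the dynamic matrix intact. For links, Zhang and Zhou [6] show that measuring robustness against deletions is NP-hard. The closest lower bound is due to Hommelsheim, Mühlenthaler and Schaudt [7]. They encode set covering in the critical edges of a bipartite graph to prove logarithmic hardness of robust matching augmentation. Our reduction uses the same principle, but realizes every set covering instance exactly in a planar network. We know of no earlier improvement on the link-failure ratio of [1] for planar networks, even bidirectional ones.

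Reachability sets in minor-free digraphs have bounded VC-dimension [8], [9]. This does not apply directly here. The relevant paths lie in the bipartite graph of the pattern, which can have arbitrarily large clique minors even when the network is planar and bidirectional. We use instead the skew-symmetry [10] of those paths.

Several tools in our analysis are borrowed. Counting small traces from two-element traces follows [11] and the sampling method of [12]. Charging a crossing to one of its two paths is familiar from gap-planar graphs [13]. We also adapt the level structure of conflict-free colorings [14] and use double sampling [15]. ○

Our contributions are the following.

1. We construct planar networks whose robust optimum equals the optimum of a given set covering instance. This gives hardness $(1-\varepsilon)\gamma\ln n$ with at most $n^\gamma$ one-way links, for one directed or one undirected failure.
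2. We give a randomized constant-factor approximation for bidirectional networks excluding a fixed minor, for any fixed number of link failures.
3. For one directed failure in networks excluding a fixed minor, we give a randomized algorithm that matches the lower bound, including its leading constant.

Section 2 states the problems and Section 3 collects known results. Section 4 presents the main results, whose proofs are in the Appendix. Section 5 gives an example and Section 6 concludes.

# 2 PROBLEM FORMULATION

The *network* is the digraph $D=(V,E)$ with a link $(u,v)$ whenever $A_{vu}$ is a free parameter. Loops are allowed. A link $(u,v)$ is *one-way* if $(v,u)\notin E$. We write $q$ for the number of one-way links, and call $D$ *bidirectional* if $q=0$. Planarity, minors and degrees refer to the underlying simple undirected graph $G$. Planar graphs are $K_5$-minor-free.

A set $S\subseteq V$ is *feasible* for $D$ if (1) is structurally observable. We consider three problems.

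$\mathcal P_l$ (directed failure): find a smallest set that is feasible for $D$ and for $D-e$, for every link $e$.

$\mathcal P_u$ (undirected failure): the same, where a failure deletes a link together with its reverse, if present.

$\mathcal P_k$ (multiple failures): given a nonempty list of scenarios $E'\subseteq E$, each with at most $k$ links, find a smallest set that is feasible for every $D-E'$.

The first two are the link problems of [1]. The third includes both, as well as any fixed number of failures of either kind. Solutions are called *robust*, and OPT denotes their minimum size.

A randomized algorithm *has ratio* $\alpha$ if it runs in polynomial time, always returns a robust set, and returns one of size at most $\alpha\,\mathrm{OPT}$ with probability at least $1/2$.

# 3 PRELIMINARIES AND TERMINOLOGY

For $Q\subseteq V$, let $\mathrm{Out}(Q)$ be the set of heads of links with tail in $Q$. Call $Q$ *deficient* if $|\mathrm{Out}(Q)|<|Q|$, and *closed* if it is nonempty and no link leaves it. The minimal closed sets are the sink strongly connected components (sink-SCCs).

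**Theorem 1** ([16], [17]). *A set is feasible if and only if it meets every closed set and every deficient set.* □

The bipartite graph $B$ has *nodes* $v^+,v^-$ for $v\in V$, and an edge $u^+v^-$ for each link $(u,v)$. By Hall's theorem, $S$ meets every deficient set exactly when some matching of $B$ covers $(V\setminus S)^+$. We identify matchings of $B$ with sets of links.

**Theorem 2** ([18], [19]). *Fix $\delta>0$. Given an integer $K$ and a set covering instance with $N$ elements and $m\le N^\delta$ sets, it is NP-hard to distinguish optimum at most $K$ from optimum greater than $(1-\delta)K\ln N$.* □

The bound on $m$ is obtained by taking the partition systems in that reduction to have sufficiently large polynomial size. The parameters are displayed in [20, Lemma 3.3].

**Lemma 1** (Anti-isolation lemma, [21, Section 4]). *Let $y,a_1,\dots,a_t$ be nodes of a digraph, and let $C_1,\dots,C_t$ be sets of at most $k$ arcs. Suppose that $y$ reaches $a_j$ after deleting $C_i$ if and only if $i=j$. Then $t\le(k+1)4^{k+1}$.* □

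The members of a set system are called *ranges*, and their intersections with a set $Z$ are the *traces* on $Z$. A *fractional hitting set* is a nonnegative weighting of the points that gives every range weight at least one.

**Theorem 3** ([22]). *Fix $a$. Suppose that, for every nonempty $Z$ and every $\ell\ge1$, a set system has at most $a|Z|\ell^a$ traces on $Z$ of size at most $\ell$. Then a fractional hitting set of total weight $\tau$ can be rounded in randomized polynomial time to a hitting set of size $O_a(\tau)$.* □

We also use three classical facts.

- (Mader) A graph excluding a fixed minor has a linear number of edges.
- (Sauer–Shelah) A system of VC-dimension at most $d$ has at most $(t+1)^d$ traces on $t$ points.
- (Mendelsohn–Dulmage) If two sets on opposite sides of a bipartite graph can each be covered by a matching, then one matching covers both.

# 4 MAIN RESULTS

Section 4.1 gives the lower bound, Section 4.2 treats bidirectional networks, and Section 4.3 shows that the lower bound is tight.

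## 4.1 A planar lower bound

The nodes $v^+$ and $v^-$ can serve unrelated parts of a matching. We use this to let sets and elements cross at the vertices of a grid.

Take a set covering instance with elements $0,\dots,N-1$, where $N\ge2$, and nonempty sets $\mathcal C_1,\dots,\mathcal C_m$ that cover them. Let $\kappa$ be its optimum.

The grid vertices are $(r,c)$ with $0\le r\le2m+1$ and $0\le c\le2N-1$. They are *even* or *odd* according to the parity of $r+c$. *Row strip* $i$ consists of rows $2i,2i+1$, and *column strip* $j$ of columns $2j,2j+1$. The boundary of a strip is a cycle through all its vertices. Add links as follows.

1. Direct each boundary edge of each row strip from its even end to its odd end.
2. Direct each boundary edge of each column strip from its odd end to its even end. An edge on both kinds of boundary receives both links.
3. If $j\in\mathcal C_i$, add the *diagonal* $(2i,2j+1)\to(2i+1,2j)$. Both its ends are odd.
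4. For each $j$, add a directed triangle $t_{j,1}\to t_{j,2}\to t_{j,3}\to t_{j,1}$. Connect $t_{j,1}$ and $t_{j,2}$ to $(0,2j)$, and $t_{j,3}$ to $(1,2j+1)$, bidirectionally.
5. Optionally add a bidirectional *padding cycle* of any even length at least four. Connect two consecutive vertices of it bidirectionally to $(0,0)$ and $(1,2N-1)$, respectively.

**Theorem 4.** *This network is planar, strongly connected and loopless, with maximum degree at most five. It has at most $20mN$ one-way links, and at most $11mN$ vertices outside the padding. For both $\mathcal P_l$ and $\mathcal P_u$, its optimum is $\kappa$.* □

**Theorem 5.** *Fix $0<\gamma\le1$ and $0<\varepsilon<1$. It is NP-hard to approximate $\mathcal P_l$ or $\mathcal P_u$ within $(1-\varepsilon)\gamma\ln n$ on strongly connected planar networks with maximum degree at most five and $q\le n^\gamma$. This remains true if the ratio is measured against the best robust superset of a minimum feasible set.* □

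In particular, the leading term of [1, Theorem 8] cannot be improved for planar networks. Taking $\gamma$ close to one shows this even when a vanishing fraction of the links are one-way.

The next result shows that an excluded minor cannot be replaced by bounded degree and small separators in Section 4.2.

**Proposition 1.** *For fixed $0<\varepsilon<1$, both $\mathcal P_l$ and $\mathcal P_u$ are NP-hard to approximate within $(1-\varepsilon)\ln n$ on bidirectional networks of maximum degree at most four in which every $t$-vertex subgraph has a balanced separator of size $O(\sqrt t)$.* □

## 4.2 Bidirectional networks

In a bidirectional network, an alternating path has a mirror image running in the opposite direction. A second path that crosses it can continue along this image. This prevents the independent crossings used above.

**Definition 1.** *Let $H$ be a graph, some of whose vertices may be designated terminal. A* mirror digraph *over $H$ has two nodes $v^+,v^-$ for each vertex $v$. Write $\bar y$ for the other copy of a node $y$. We require that:*

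1. *every arc joins copies of equal or adjacent vertices;*
2. *no arc leaves a terminal node, that is, a copy of a terminal vertex;*
3. *if $y\to z$ is an arc between nonterminal nodes, then so is $\bar z\to\bar y$.*

*A* $k$-range *is the set of nodes reachable from one node after deleting at most $k$ arcs.* □

**Definition 2.** *A set system is* $c$-sparse *if it has at most $c|Z|$ two-element traces on every set $Z$.* □

Sparsity is inherited by subfamilies and by traces. The following lemma is our main structural result.

**Lemma 2.** *The $k$-ranges of a mirror digraph over a $K_h$-minor-free graph are $c$-sparse, where $c$ depends only on $h$ and $k$.* □

**Lemma 3.** *For every $c$ there are constants $c_1,c_2$ such that every $c$-sparse system on $w\ge1$ points has the following properties.*

*(a) A fractional hitting set of weight $\tau$ can be rounded in randomized polynomial time to a hitting set of size at most $c_1\tau$.*

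*(b) Give each point $t$ an arbitrary finite set $\lambda(t)$ of colors, and put $\lambda(R)=\bigcup_{t\in R}\lambda(t)$. For $\ell\ge1$, the ranges $R$ yield at most $c_2w(\ell\ln 3w)^{c_2}$ distinct sets $\lambda(R)$ of size at most $\ell$.* □

**Theorem 6.** *Fix $h$ and $k$. For $\mathcal P_k$ on $K_h$-minor-free networks, a robust set of size $O_{h,k}(\mathrm{OPT}+q)$ can be found in randomized polynomial time. In particular, the ratio is constant on bidirectional $K_h$-minor-free networks.* □

## 4.3 Networks with one-way links

Consider $\mathcal P_l$. Let $M$ be a maximum matching of $B$, and let $F$ consist of the vertices $v$ with $v^+$ unmatched. Then $|F|\le\mathrm{OPT}$.

Let $\Gamma_M$ have the arcs $u^+\to v^-$ for $(u,v)\in E$, and $v^-\to u^+$ for $(u,v)\in M$. Put

$$Q_u=\{v:\ u^+\text{ reaches }v^+\text{ in }\Gamma_M\}.$$

The next lemma is a form of the tip- and sink-completions of [1].

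**Lemma 4.** *(a) If $Q\subseteq V\setminus F$ is a minimal deficient set of $D-(u,v)$, then $Q=Q_u$.*

*(b) One can find in polynomial time a set $S_0$ of size at most $2\,\mathrm{OPT}$ that meets every closed set of $D$ and of every $D-e$.* □

It remains to hit some of the sets $Q_u$. There may be many more than $q$ of them, but they have few small traces on a short sample.

**Lemma 5.** *For every $h$ there is a constant $b$ with the following property. Suppose $D$ is $K_h$-minor-free and $q\ge\max\{|F|,16\}$. For vertices $z_1,\dots,z_s$, with repetitions allowed, put*

$$\lambda(y)=\{i:\ y\text{ reaches }z_i^+\text{ in }\Gamma_M\}.$$

*For every $\ell\ge1$, there are at most $(q+s)(\ell\ln(q+s))^b$ distinct sets $\lambda(y)$ of size at most $\ell$.* □

The almost linear dependence on $q+s$ gives the leading constant one below.

**Theorem 7.** *For fixed $h$ and $\varepsilon>0$, problem $\mathcal P_l$ on $K_h$-minor-free networks has a randomized algorithm of ratio*

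$$(1+\varepsilon)\ln(q+1)+O_{h,\varepsilon}(1).\qquad\square$$

Theorems 5 and 7 give the threshold.

**Corollary 1.** *Fix $0<\gamma\le1$ and $0<\varepsilon<1$. For $\mathcal P_l$ on planar networks with $q\le n^\gamma$, randomized ratio $(1+\varepsilon)\gamma\ln n+O(1)$ is achievable. Ratio $(1-\varepsilon)\gamma\ln n$ is not, unless $\mathrm{NP}\subseteq\mathrm{BPP}$.* □

# 5 ILLUSTRATIVE EXAMPLE

Take $\mathcal C_1=\{0,1\}$, $\mathcal C_2=\{1,2\}$ and $\mathcal C_3=\{0,2\}$. Without padding, the construction has an $8\times6$ grid and three triangles, for a total of 57 states. Any one sensor makes the intact network structurally observable.

Suppose $t_{0,1}\to t_{0,2}$ fails. Consider $t_{0,1}$, the eight odd vertices of column strip 0, and the twelve even vertices of row strips 1 and 3. These 21 vertices now have only 20 out-neighbors, so one of them must be measured. The other two triangles give similar sets, and no vertex belongs to all three. The sensors $(2,0)$ and $(4,0)$ correspond to the cover $\mathcal C_1,\mathcal C_2$ and are optimal.

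Now add the reverse of every one-way link. The underlying planar graph is unchanged, but a triangle that loses one directed link can be traversed backwards. The optimum of $\mathcal P_l$ drops to one, whatever set covering instance was encoded.

# 6 CONCLUSIONS AND FURTHER RESEARCH

For one directed failure in a planar network, the logarithm of the network size in [1] can be replaced by the logarithm of the number of one-way links. The leading constant is optimal in the sense of Corollary 1. Without one-way links, a constant ratio is possible for every fixed number of failures. Our constants are large and have not been optimized.

We have not proved the analogue of Theorem 7 for $\mathcal P_u$, where our bounds are Theorems 5 and 6. We also leave open whether bidirectional planar networks admit an approximation scheme.

# 7 APPENDIX

*Proof of Theorem 4:* Draw each diagonal in its grid square and the padding outside the grid. Draw triangle $j$ in the square where row strip 0 meets column strip $j$; this square has no diagonal. The drawing is planar and all degrees are at most five. Outside the padding there are $4(m+1)N+3N\le11mN$ vertices. The number of one-way links is at most $8(m+1)N+mN+3N\le20mN$.

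*Connectivity.* Let $Q$ be a nonempty proper subset of the grid. If it splits no row strip, then it splits every column strip, and vice versa. Thus it splits at least two strips, and at least four links from steps 1 and 2 cross its boundary. These links give each grid vertex equal in-degree and out-degree, so at least two of them leave $Q$. Strong connectivity follows.

A nonempty set consisting of triangle and padding vertices also has at least two outgoing links. Hence so does every nonempty set that omits a grid vertex. A failure of either kind removes at most one outgoing link of a set. Therefore one sensor in the grid meets every closed set after any failure.

*Upper bound.* Given a cover, measure one even vertex $\sigma_i$ in each chosen row strip. In $B$, a row strip gives an even cycle on the $+$ copies of its even vertices and the $-$ copies of its odd vertices. A column strip gives an even cycle with the signs exchanged. The padding gives two more even cycles. These cycles are disjoint and cover all nodes except the triangle nodes, which are perfectly matched by the triangle links.

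A failure removes at most one edge from each cycle, so each cycle retains a perfect matching. It remains to consider a failed link $t\to t'$ of triangle $j$.

Choose a set $\mathcal C_i\ni j$ from the cover. Let $(u,v)$ be the corresponding diagonal and $g$ the grid neighbor of $t$. Use the edges $t^+g^-$ and $u^+v^-$. Delete $g^-,u^+$ from the cycle of column strip $j$, and delete $v^-,\sigma_i^+$ from the cycle of row strip $i$. An even cycle with one node deleted from each side has a perfect matching. We thus obtain a matching covering all $+$ nodes except $\sigma_i^+$. Hence $\mathrm{OPT}\le\kappa$.

*Lower bound.* Let $Q^{(j)}$ consist of $t_{j,1}$, the odd vertices of column strip $j$, and the even vertices of the row strips $i$ with $j\in\mathcal C_i$. After $t_{j,1}\to t_{j,2}$ fails, its out-neighbors are the even vertices of that column strip and the odd vertices of those row strips. There are $|Q^{(j)}|-1$ of them. So every robust set meets every $Q^{(j)}$.

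An even vertex of row strip $i\ge1$ belongs to $Q^{(j)}$ exactly when $j\in\mathcal C_i$. Every other vertex belongs to at most one $Q^{(j)}$. Replacing each sensor by one suitable set gives a cover, so $\mathrm{OPT}\ge\kappa$. ■

*Proof of Theorem 5:* Choose $\delta>0$ with $(1-\varepsilon)(1+\delta)(1+2\delta)<1-\delta$, and take an instance from Theorem 2. We may assume that $N$ is large and $K\ge1/\delta$, since otherwise exhaustive search takes polynomial time.

Pad the network so that $(20mN)^{1/\gamma}\le n\le2(20mN)^{1/\gamma}$. Then $q\le n^\gamma$ and

$$\gamma\ln n\le\ln(40mN)\le(1+2\delta)\ln N.$$

The network is strongly connected and $B$ has a perfect matching, so a minimum feasible set is a single vertex. Both benchmarks in the statement are therefore at most $\kappa+1$.

If $\kappa\le K$, the claimed ratio would give a robust set of size at most

$$(1-\varepsilon)(1+2\delta)(1+\delta)K\ln N<(1-\delta)K\ln N.$$

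By Theorem 4, this distinguishes the two cases of Theorem 2. ■

*Proof of Proposition 1:* Duplicate every element, so that each set has at least two elements, and omit the padding. Regard the resulting graph $B$ itself as a bidirectional network. It has $O(mN)$ vertices and maximum degree at most four. It inherits the required separators from the planar graph $G$, since each vertex of $G$ has two copies.

The sets $(Q^{(j)})^+$ show as before that $\mathrm{OPT}\ge\kappa$. For the upper bound, measure the nodes $\sigma_i^+$ and one node $o^-$ on the cycle of row strip 0.

That cycle is joined to each column cycle by three edge-disjoint paths through the triangle nodes. Every other row cycle is joined to column cycles by at least two diagonals. Thus $B$ is 2-edge-connected, and the sensors meet every closed set after a failure.

After any edge is deleted, the unmeasured $+$ nodes can be matched as in Theorem 4. For the unmeasured $-$ nodes, only a failed triangle edge $t^+t'^-$ needs attention. Match $t'^-$ to $g^+$, where $g$ is the grid neighbor of $t'$, and perfectly match the cycle of row strip 0 without $g^+$ and $o^-$. Hence $\mathrm{OPT}\le\kappa+1$. The calculation for Theorem 5 with $\gamma=1$ finishes the proof. ■

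*Proof of Lemma 2:* Assume $h\ge2$ and fix $Z$. Call a two-element trace on $Z$ a *pair*. For each pair $\pi$, fix a $k$-range $R_\pi$ with trace $\pi$, together with its root and its deleted arcs $C_\pi$. Fix two paths avoiding $C_\pi$ from the root to the members of $\pi$. These are its *legs*, and the last node of a leg is its *end*. The *image* of $\pi$ is the set of vertices of $H$ with a copy on one of its legs. Each image is connected.

*Step 1: the legs through any node $y$ have at most $\beta=3(k+1)4^{k+1}$ distinct ends.*

Take legs through $y$ with distinct ends $a_1,\dots,a_t$, belonging to pairs $\pi_i=\{a_i,b_i\}$. After $C_{\pi_i}$ is deleted, $y$ reaches $a_i$ and no other member of $Z$, except possibly $b_i$. Join $i$ to $j$ when $b_i=a_j$. This graph has at most $t$ edges, and hence an independent set of size at least $t/3$. Lemma 1 applies to that set.

*Step 2: a bounded set for each pair controls all intersections of images.*

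Let $X_\pi$ consist of $\pi$ and the ends of all legs through $y$ or $\bar y$, where $y$ ranges over the tails of arcs in $C_\pi$. Then $|X_\pi|\le2+2k\beta$. Moreover,

$$\text{every leg that meets }R_\pi\text{ has its end in }X_\pi.\tag{2}$$

Indeed, such a leg either uses an arc of $C_\pi$ or ends in $R_\pi\cap Z=\pi$.

Let $P$ be a leg with end $a$. Say that a pair $\sigma$ *shadows* a node $y$ of $P$ if $y$ is nonterminal, $\bar y\in R_\sigma$ and $a\notin X_\sigma$. If no node of $P$ is shadowed, put $Y_P=\emptyset$. Otherwise let $y$ be the last shadowed node, choose a pair $\sigma$ shadowing it, and put $Y_P=X_\sigma$.

All nodes of $P$ up to $y$ are nonterminal, so the mirror image of this part of $P$ is a path starting at $\bar y$. It uses no arc of $C_\sigma$, since otherwise $a\in X_\sigma$. It therefore lies in $R_\sigma$. By (2),

$$\text{if }z\text{ is a shadowed node of }P,\text{ every leg through }\bar z\text{ has its end in }Y_P.\tag{3}$$

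Let $\Lambda_\pi$ be the union of $X_\pi$, the sets $Y_P$ for the two legs of $\pi$, and $\{\bar a:a\in\pi\}$. Its size is at most $\eta=8+6k\beta$. We claim that if the images of $\pi$ and $\pi'$ meet, then

$$\pi'\cap\Lambda_\pi\ne\emptyset\quad\text{or}\quad\pi\cap\Lambda_{\pi'}\ne\emptyset.\tag{4}$$

Take a leg $P$ of $\pi$ through a node $y$, and a leg $P'$ of $\pi'$ through $y$ or $\bar y$. Let their ends be $a$ and $a'$.

- If $y\in P'$, then $a'\in X_\pi$ by (2).
- If $\bar y\in P'$ and $y$ is terminal, then $a=y$ and $a'=\bar a$.
- If $\bar y\in P'$ and $y$ is nonterminal, then either $a\in X_{\pi'}$ or $\pi'$ shadows $y$. In the latter case $a'\in Y_P$ by (3).

This proves (4).

*Step 3: sampling.*

Let $Z'$ be a uniformly random subset of $Z$. Let $J$ be the graph on $Z$ whose edges are the pairs with $Z'\cap\Lambda_\pi=\pi$. Each pair is an edge with probability at least $2^{-\eta}$. By (4), disjoint edges of $J$ have disjoint images.

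Suppose $J$ has a $K_{h^2}$ minor, with branch sets $Z_{ij}$ for $1\le i,j\le h$. Let $H_i$ be the union of the images of the edges inside $\bigcup_jZ_{ij}$. The sets $H_i$ are connected and pairwise disjoint. For $i<j$, choose an edge between $Z_{ij}$ and $Z_{ji}$. Its image is connected and meets $H_i$ and $H_j$. It avoids every other $H_l$ and the images of all other chosen edges. This gives a $K_h$ minor in $H$, a contradiction.

Thus $J$ always has $O_h(|Z|)$ edges. Taking expectations bounds the number of pairs by $2^\eta\,O_h(|Z|)$. ■

*Proof of Lemma 3:* A shattered set of size $d$ satisfies $\binom d2\le cd$, so the VC-dimension is at most $d=2c+1$.

We use the following observation twice. Suppose some ranges are each assigned a nonempty subset of *witnesses*. Join two distinct points if they are witnesses of a common range. Suppose every set $\Theta$ spans at most $\Delta|\Theta|/2$ edges of this graph. Order the points so that each has at most $\Delta$ later neighbors, and let $K_t$ consist of $t$ and its later neighbors. If $t$ is the first witness of $R$, then $R\cap K_t$ contains all its witnesses. By Sauer–Shelah, there are at most $(\Delta+2)^d$ sets $R\cap K_t$ for each $t$.

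(a) Restrict the system to $Z$. For each nonempty trace of size at most $\ell$, let all its points be witnesses. Given $\Theta\subseteq Z$, keep each point of $\Theta$ independently with probability $1/(2\ell)$. An edge inside $\Theta$ becomes a two-element trace on the kept set with probability at least $1/(8\ell^2)$. There are at most $c|\Theta|$ such traces, so we may take $\Delta=16c\ell^2$. The observation gives $O_c(|Z|\ell^{2d})$ traces of size at most $\ell$. Apply Theorem 3.

(b) Put $s_0=\lceil2c_1\rceil$ and $L=\lfloor\log_2w\rfloor+1$. For each color $i$, let $W_i^0$ be the set of points carrying it. Given $W_i^j$, apply (a) with uniform weights $1/s_0$ to the traces on $W_i^j$ of size at least $s_0$. This gives a set $W_i^{j+1}\subseteq W_i^j$, of at most half the size, that meets all these traces. In particular, $W_i^L=\emptyset$.

Consider a range $R$ with $1\le|\lambda(R)|\le\ell$. For each $i\in\lambda(R)$, take the largest $j$ with $R\cap W_i^j\ne\emptyset$, and choose one witness in that intersection. By maximality of $j$, the intersection has fewer than $s_0$ points.

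To bound the witness graph on a set $\Theta$, make the following independent choices:

- activate each color with probability $1/(2\ell)$;
- give each color $i$ a uniform level $j_i\in\{0,\dots,L-1\}$;
- mark each point with probability $1/2$.

Let $Z$ consist of the marked points of $\Theta$ that lie in $W_i^{j_i}$ for some active color $i$.

Suppose $t,t'\in\Theta$ are distinct witnesses of $R$, chosen for colors $i,i'$ at levels $j,j'$. With probability at least $2^{-2s_0-1}(2\ell L)^{-2}$, all of the following hold: the only active colors in $\lambda(R)$ are $i,i'$; their levels are $j,j'$; and the only marked points of $R\cap(W_i^j\cup W_{i'}^{j'})$ are $t,t'$. In that event, $R\cap Z=\{t,t'\}$.

Sparsity therefore allows $\Delta=O_c(\ell^2L^2)$. Since $R\cap K_t$ contains all witnesses when $t$ is the first one, we have $\lambda(R)=\lambda(R\cap K_t)$. Including the empty set, there are at most $1+w(\Delta+2)^d$ possibilities. ■

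*Proof of Theorem 6:* First let $D$ be bidirectional. Choose a largest $U\subseteq V$ such that some matching covers $U^+$. Then $|V\setminus U|\le\mathrm{OPT}$. By symmetry, some matching covers $U^-$. By Mendelsohn–Dulmage, one matching $M$ covers both. No matching has more than $|U|$ edges, so $M$ matches $U^+$ perfectly to $U^-$. So does the matching $\bar M$ obtained by reversing its links.

Let $\Gamma$ have arcs $u^+\to v^-$ for all links $(u,v)$, and $v^-\to u^+$ for $(u,v)\in M\cup\bar M$. Let $\Gamma'$ have arcs $u^+\to v^+$ and $u^-\to v^-$ for all links $(u,v)$. Both are mirror digraphs over $G$ without terminals.

*The constraints.* For each scenario $E'$, list the sink-SCCs of $D-E'$ and its minimal deficient sets contained in $U$. The latter are the circuits of a transversal matroid on $U$ of rank at least $|U|-k$. Each is the unique circuit of a set obtained from $U$ by deleting fewer than $k$ vertices. So the list can be computed in polynomial time by matching computations.

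Every robust set hits the list. Conversely, any hitting set together with $V\setminus U$ is robust. Compute an optimal fractional hitting set $x$, of weight $\tau\le\mathrm{OPT}$.

*Closed sets.* If $Q$ is a sink-SCC of $D-E'$, then $Q^+$ is a $k$-range of $\Gamma'$. Lemmas 2 and 3(a) hit all these sets with $O_{h,k}(\tau)$ vertices.

*Deficient sets.* Let $Q\subseteq U$ be minimal deficient in $D-E'$, and let $T$ be its out-neighborhood there. Minimality gives $|T|=|Q|-1$. Let $C$ be the set of arcs of $\Gamma$ leaving $Q^+\cup T^-$.

At most $k$ arcs of $C$ start in $Q^+$, since they come from failed links. At least $|Q|-k$ links of $M$ with tail in $Q$ survive, and their heads are distinct members of $T$. Thus at most $k-1$ links of $M$ have head in $T$ and tail outside $Q$. The same holds for $\bar M$. Hence $|C|\le3k$.

Call $u\in Q$ a *root* if its link in $M$ has failed. There are between one and $k$ roots. Let $Q_1^+\cup T_1^-$ be the set reachable from their $+$ copies in $\Gamma-C$. Then $Q_1\subseteq Q$, and $T_1\subseteq T$ contains all out-neighbors of $Q_1$ in $D-E'$.

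For $u\in Q\setminus Q_1$, the head of its link in $M$ lies in $T$, since $u$ is not a root. It lies outside $T_1$, since $u^+$ is not reached. Therefore

$$|T_1|\le|T|-|Q\setminus Q_1|=|Q_1|-1.$$

By minimality, $Q_1=Q$.

Consequently $Q^+$ is the union of the $+$ parts of at most $k$ different $3k$-ranges. Select one of these parts with $x$-weight at least $1/k$. The vector $kx$ fractionally hits all the selected parts. Lemmas 2 and 3(a) hit them with $O_{h,k}(\tau)$ vertices. This proves the bidirectional case.

*General networks.* Delete the one-way links from $D$ and from its scenarios, obtaining an instance on a bidirectional network $D_0$. A robust set for $D_0$ is robust for $D$. By Theorem 1, links whose tails are measured do not affect feasibility. So adding the tails of the one-way links to a robust set for $D$ gives one for $D_0$. The optimum for $D_0$ is thus at most $\mathrm{OPT}+q$, and we apply the bidirectional algorithm to it. ■

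*Proof of Lemma 4:* (a) Write $M(Q)$ for the heads of the links of $M$ with tail in $Q$. It has size $|Q|$. Deficiency forces $(u,v)$ to be one of these links, and forces the out-neighborhood after the failure to be $M(Q)\setminus\{v\}$. Thus no arc of $\Gamma_M$ leaves $Q^+\cup M(Q)^-$, and $u\in Q_u\subseteq Q$.

Every surviving out-neighbor of $Q_u$ lies in $M(Q)\setminus\{v\}$, and its predecessor in $M$ belongs to $Q_u$. Hence it lies in $M(Q_u)\setminus\{v\}$. So $Q_u$ is deficient, and minimality gives $Q_u=Q$.

(b) Let $S'$ contain one vertex from each sink-SCC of $D$. Then $|S'|\le\mathrm{OPT}$, and every nonempty set avoiding $S'$ has an outgoing link.

Consider the sets avoiding $S'$ with exactly one outgoing link. If two of them intersect, submodularity of the number of outgoing links shows that their intersection is also such a set. The minimal ones are therefore disjoint. Each is a sink-SCC of some $D-e$, so they can be listed in polynomial time and their number is at most OPT. Add one vertex from each to $S'$. ■

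*Proof of Lemma 5:* Delete the one-way links from $M$. The remaining links partition $V$ into cycles and at most $|F|+q\le2q$ paths, possibly trivial. Every remaining link has its reverse in $E$.

*Cycles.* On a cycle $v_1\to\dots\to v_r\to v_1$, the digraph $\Gamma_M$ contains

$$v_i^-\to v_{i-1}^+\qquad\text{and}\qquad v_i^+\to v_{i-1}^-.\tag{5}$$

Following $2r-1$ of these arcs leads from $v_i^-$ to $v_{i+1}^+$. We may therefore add all arcs $v_i^-\to v_{i+1}^+$ without changing reachability. These are the mirror images of the matching arcs on the cycle.

*Paths.* On a path, the arcs (5) form two directed *strands*, each containing one copy of every vertex. Along a strand, $\lambda$ can only shrink. Define the *label* of a node $y$ to be $\lambda(y)$ if $|\lambda(y)|\le\ell$, and $\{1,\dots,s\}$ otherwise. The label changes at most $\ell+1$ times on each strand. Cut each path into at most $2\ell+3$ subpaths on which both strands have constant labels.

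*A mirror digraph.* Contract each subpath in $G$ to a terminal vertex. Its two nodes represent the two strand segments and inherit their labels. On the cycles, declare terminal every sampled vertex $z_i$ and every tail of a one-way link. Delete all arcs leaving terminal nodes.

All nonterminal vertices lie on the cycles, and all links between them are bidirectional. With the added arcs, we have obtained a mirror digraph $\Gamma^*$ over a minor of $G$. Its number of terminal nodes satisfies

$$w\le2\bigl(2q(2\ell+3)+q+s\bigr)\le22(q+s)\ell.$$

Let $|\lambda(y)|\le\ell$. We claim that $\lambda(y)$ is the union of the labels of the terminal nodes reachable in $\Gamma^*$ from the node representing $y$.

Each such terminal represents some node $y'$ reachable from $y$ in $\Gamma_M$. Its label is therefore $\lambda(y')\subseteq\lambda(y)$. Conversely, let $i\in\lambda(y)$. A path from $y$ to $z_i^+$ has a first node $y'$ represented by a terminal, because $z_i^+$ is such a node. This terminal is reached in $\Gamma^*$, and its label $\lambda(y')$ contains $i$. This proves the claim.

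By Lemma 2, the traces of the $0$-ranges of $\Gamma^*$ on its terminal nodes are $O_h(1)$-sparse. Apply Lemma 3(b) with the labels as color sets. Since $\ell\ln(q+s)\ge2$, all constants can be absorbed into $b$. ■

*Proof of Theorem 7:* Assume $\varepsilon\le1$, and let $q_0$ be a sufficiently large constant depending on $h$ and $\varepsilon$. We run both the algorithm of Theorem 6 and the procedure below, and return the smallest output that is robust. If $q\le\max\{q_0,\mathrm{OPT}\}$, the first algorithm has constant ratio. So assume $q>\max\{q_0,\mathrm{OPT}\}$. Lemma 5 then applies.

Let $\mathcal Q$ consist of the sets $Q_u$ that are deficient in some $D-e$. Every robust set hits $\mathcal Q$. By Lemma 4, the union of $F$, $S_0$ and any hitting set of $\mathcal Q$ is robust. If $\mathcal Q$ is empty, we are done.

Otherwise compute an optimal fractional hitting set $x$. Its weight satisfies $1\le\tau\le\mathrm{OPT}<q$. Draw

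$$s_1=\lceil(1+\varepsilon)\tau\ln q\rceil$$

vertices independently, with probabilities $x_v/\tau$, and add them to $F\cup S_0$. The resulting set has size at most $((1+\varepsilon)\ln q+4)\,\mathrm{OPT}$. It remains to bound the probability $p$ that the sample misses a member of $\mathcal Q$.

For the analysis, extend the sample to $s=\lceil\tau\ln^2q\rceil$ terms, and put $\ell_0=(1-\varepsilon/3)s/\tau$. All estimates below are uniform in $1\le\tau\le q$ as $q\to\infty$.

If the first $s_1$ terms miss some member of $\mathcal Q$, fix one such member. The number of later terms in it is binomial, with mean at least $(s-s_1)/\tau=(1-o(1))s/\tau$. By Chebyshev's inequality, this number is at least $\ell_0$ with probability at least $1/2$. Hence, with probability at least $p/2$, some set $\lambda(u^+)$ has size at least $\ell_0$ and avoids the first $s_1$ positions.

The distribution of the sample is unchanged by a uniformly random shuffle. Fix the sample before shuffling. A set of $\ell$ terms avoids the first $s_1$ positions with probability at most $e^{-\ell s_1/s}$. Also,

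$$\ell_0s_1/s\ge(1-\varepsilon/3)(1+\varepsilon)\ln q\ge(1+\varepsilon/3)\ln q.$$

Group the distinct sets $\lambda(u^+)$ by sizes in $[j\ell_0,(j+1)\ell_0)$. Lemma 5 and the union bound give

$$\frac p2\le\sum_{j\ge1}(q+s)\bigl((j+1)\ell_0\ln(q+s)\bigr)^b\,q^{-j(1+\varepsilon/3)}.$$

Since $s\le q\ln^2q+1$ and $\ell_0\le2\ln^2q$, the right side is at most $q^{-\varepsilon/3+o(1)}$. For large enough $q_0$, this gives $p\le1/2$. ■
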